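# Convergence of Maximum Model Change Active Learning by a Diameter Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Model Change (MMC) is an active learning strategy for Support Vector Machines (SVMs) due to Cai et al. Their main theorem bounds the number of label requests from an arbitrary starting model. In this paper, we prove that theorem, with the same constants, from two observations: the model never leaves a fixed ball, and every request advances it by at least a fixed amount in a fixed direction. The bound is the diameter divided by the advance. The proof sums no squared norms, solves no quadratic inequality, and optimizes no parameter. We also derive the accompanying bound for passive learning, and compare the argument with the classical proofs of perceptron convergence, from which its ingredients come.

**Keywords:** Active Learning, Maximum Model Change, Perceptron Convergence.

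## 1 Introduction

An active learner chooses which examples to have labeled, and its cost is the number of labels it requests. For SVMs, a natural choice is an example inside the margin of the current classifier. Cai et al. [1] derived such a rule, MMC, from the principle of changing the model as much as possible, and bounded its label requests on separable data.

Mathematically, their result is a convergence theorem for the perceptron with a margin, started from a nonzero vector. The bound grows only linearly with the norm of that vector, and this is where the standard proofs need extra work. The Block–Novikoff argument, used in [1], ends in an inequality with the unknown on both sides, once under a square root. Ridgway's argument avoids this, but its usual form gives a bound quadratic in the starting norm.

In this paper, we observe that the bound of [1] is the ratio of two lengths, and prove it by identifying them. The contributions are as follows.

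- We give a self-contained proof with a single one-step computation, which recovers the explicit constants of [1].
- We prove the passive learning corollary, stated without proof in [1], as a bound in expectation.
- We show that the bound can be attained, and that a parameter restriction left implicit in [1] is necessary.

Section 2 reviews earlier proofs, and Section 3 fixes the setting. Section 4 contains the theorem and its proof. Section 5 compares the proof with the classical ones, Section 6 gives two examples, and Section 7 concludes.

## 2 Related Work

We first recall the relevant sampling rules, and then the known convergence arguments.

### 2.1 Active Learning for SVMs

1. **Simple Margin** [2]: The learner requests the label of the pool point nearest to the decision boundary.
2. **Maximum Model Change** [1]: Among the pool points inside the margin, the learner requests the label of one with the largest norm.

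### 2.2 Proofs of Perceptron Convergence

1. **Comparing Growth Rates**: Block [3] and Novikoff [4] show that the component of the model along a separator grows linearly with the number of updates, while its norm grows at most like a square root. A compact version for a zero start is in [5], and a version with a margin is in [6].
2. **Decreasing Distance**: Ridgway [7] shows that each update reduces the squared distance to a large multiple of the separator by a fixed positive amount; see also [8, Sect. 2] and [9, Sect. 5.5.2]. Bauschke and Tung [10] recently extended this proof to convex inequalities. It is the simplest earlier argument we know, and the closest to ours. The underlying property, Fejér monotonicity, is also the basis of the relaxation method [11, 12].
3. **Regret Analysis**: One applies the regret bound for online subgradient descent and then optimizes a step size [13].

Both of our ingredients are classical. The one-step inequality is Ridgway's, and the steady advance along the separator is that of Block and Novikoff. Our contribution is to use Ridgway's inequality at the scale where its guaranteed decrease is zero, and to count the updates by a diameter. We have not found this argument in the literature, although so elementary an observation may have been made before.

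## 3 Maximum Model Change for SVMs

Let $\mathcal L$ be the labeled set and $\mathcal U$ a nonempty pool, with examples $x_j\in\mathbb R^d$ and labels $y_j\in\{1,-1\}$. Fix a margin parameter $\gamma>0$. Given the model $w$, MMC requests the label $y^+$ of a pool point $x^+$ of largest norm subject to $|w^{\mathrm T}x^+|<\gamma$. It stops when no such point remains.

The theorem of [1] concerns the process that starts at the current solution $w^c$ and, after each request, performs the update

$$w\leftarrow w+y^+x^+ . \tag{1}$$

As in [1, Eqs. (13) and (14)], let $\epsilon$ be a number such that, just before each update,

$$y^+w^{\mathrm T}x^+\le\gamma-\epsilon . \tag{2}$$

The value $\epsilon=0$ is always admissible, because $y^+w^{\mathrm T}x^+\le|w^{\mathrm T}x^+|<\gamma$. We use no property of MMC other than (1) and (2).

## 4 Theoretical Analysis

**Theorem. (Convergence property)** *Assume that $\|x_j\|\le R$ and $y_j(w^*)^{\mathrm T}x_j\ge\gamma$ for some vector $w^*$ and all examples in $\mathcal L\cup\mathcal U$. Put*

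$$M=\|w^c\|,\qquad N=\|w^*\|,\qquad \kappa=\max\left\{0,\ \frac{R^2+2(\gamma-\epsilon)}{2\gamma}\right\}.$$

*Any sequence of $\mathcal A$ updates (1) that starts at $w^c$ and obeys (2) satisfies*

$$\mathcal A\le\frac{2N}{\gamma}\,(M+\kappa N). \tag{3}$$

*In particular, this bounds the number of label requests made by MMC.*

*Proof.* An update replaces $w$ by $w+z$, where $z=y^+x^+$. It cannot increase the distance to $\kappa w^*$, since

$$\begin{aligned}\|w+z-\kappa w^*\|^2-\|w-\kappa w^*\|^2&=\|z\|^2+2w^{\mathrm T}z-2\kappa (w^*)^{\mathrm T}z\\&\le R^2+2(\gamma-\epsilon)-2\kappa\gamma\ \le\ 0.\end{aligned} \tag{4}$$

So the model stays in the ball with center $\kappa w^*$ and radius $\|w^c-\kappa w^*\|\le M+\kappa N$. Each update advances the model along the unit vector $w^*/N$ by $(w^*)^{\mathrm T}z/N\ge\gamma/N$. The total advance is at most the diameter of the ball, so $\mathcal A\gamma/N\le 2(M+\kappa N)$. □

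For $\epsilon\le\gamma+R^2/2$, which includes the natural range $0\le\epsilon\le\gamma$, the bound (3) reads

$$\mathcal A\le\frac N\gamma\left(2(M+N)+\frac{N(R^2-2\epsilon)}{\gamma}\right). \tag{5}$$

This is exactly the explicit bound in [1, Eq. (22)]. In the wider range $\epsilon\le\gamma+R^2$, we have $\kappa\le1+(R^2-\epsilon)/\gamma$, and hence

$$\mathcal A\le 2\cdot\frac N\gamma\left(M+N+\frac{N(R^2-\epsilon)}{\gamma}\right). \tag{6}$$

This is the $O(\cdot)$ statement of the theorem in [1], with constant 2. The ranges for $\epsilon$ are not stated there, but Section 6.2 shows that (5) and (6) can fail outside them. The bound (3) holds for every $\epsilon$ satisfying (2).

**Corollary.** *Under the same assumptions, let a passive learner request labels at random and apply (1) whenever $y^+w^{\mathrm T}x^+<\gamma$, with (2) holding at these updates. Suppose that each request, conditionally on the past, causes an update with probability at least $P_a>0$. Then the number $T$ of requests satisfies*

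$$\mathbb E[T]\le\frac{2N}{\gamma P_a}\,(M+\kappa N).$$

*Proof.* The probability that a $k$-th request is made and causes an update is at least $P_a\Pr(T\ge k)$. Summing over $k\ge1$ gives $P_a\,\mathbb E[T]\le\mathbb E[\mathcal A]$, and (3) bounds $\mathcal A$ on every run. □

## 5 Linkage between the Diameter Argument and the Classical Proofs

To compare the proofs on the same statement, write $u=w^*/N$, $\rho=\gamma/N$ and $D=R^2+2(\gamma-\epsilon)$, and suppose that $D>0$. The target (5) becomes

$$\mathcal A\le\frac{2M}{\rho}+\frac{D}{\rho^2}. \tag{7}$$

**Comparing growth rates.** This proof accumulates two estimates over the run, one for $u^{\mathrm T}w$ and one for $\|w\|^2$, and joins them to get

$$\mathcal A\rho-M\le\sqrt{M^2+\mathcal AD}.$$

For $M=0$ the conclusion is immediate. For general $M$, one still has to distinguish the signs of the left side, square, and solve for $\mathcal A$. Inequality (4) combines the two one-step estimates so that their constants cancel. The resulting ball does not grow with $\mathcal A$, which leaves nothing to solve.

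**Decreasing distance.** This proof takes a center $su$ with $s>D/(2\rho)$, shows that each update lowers the squared distance to it by at least $2s\rho-D$, and sums the decreases. The result is

$$\mathcal A\le\frac{(M+s)^2}{2s\rho-D}. \tag{8}$$

The usual choice $s=D/\rho$ gives the right side of (7) plus $M^2/D$. Since $M$ may be arbitrarily large, this does not yield the theorem, even up to a constant factor.

The loss can be repaired by minimizing (8) over $s$, as one tunes a step size in regret analysis. The minimizer $s=M+D/\rho$ gives (7), and once that value is supplied, the repaired proof is also short. It still needs a quantitative decrease, a center tuned to the starting model, and a cancellation in the ratio (8).

**The diameter argument.** Our center corresponds to $s=D/(2\rho)$, where the denominator of (8) vanishes and Ridgway's count gives no information. Only the sign of (4) is used. The center is independent of $w^c$, which enters once, through the triangle inequality for the radius. Both terms of (7) can then be read off the diameter bound $2M+D/\rho$.

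**Table 1.** What each proof needs to reach the bound (7)

| Proof | Accumulated over the run | Auxiliary center | Final step |
|---|---|---|---|
| Block–Novikoff, as in [1] | A linear and a quadratic estimate | None | Solve a quadratic inequality |
| Ridgway, usual scale | A quadratic estimate | Independent of $w^c$ | Misses (7) by $M^2/D$ |
| Ridgway, tuned scale | A quadratic estimate | Optimized for $M$ | Minimize the ratio (8) |
| Section 4 | A linear estimate | Independent of $w^c$ | Divide diameter by advance |

## 6 Examples

These examples concern the strength of the statement and are not needed for the proof. All labels are $+1$.

### 6.1 The Bound Is Attained

Let $w^c=0$, and let the pool consist of $Re_1,\dots,Re_n$, where the $e_j$ are the standard basis vectors of $\mathbb R^n$. An unrequested point is always orthogonal to the current model. Thus MMC requests all $n$ labels, and (2) holds with $\epsilon=\gamma$. For $w^*=(\gamma/R)(1,\dots,1)$, the right side of (3) is $N^2R^2/\gamma^2=n$.

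### 6.2 The Ranges in (5) and (6) Are Necessary

If $\epsilon\ge2\gamma$, no MMC request can satisfy (2). So suppose that $\gamma+R^2/2<\epsilon<2\gamma$. Take one labeled point $x_0$ and one pool point $x_1$, with

$$x_0=(R,0),\qquad x_1=\left(\frac{(\gamma-\epsilon)R}{\gamma},\ \delta\right),\qquad w^c=\left(\frac\gamma R,\ 0\right),\qquad w^*=\left(\frac\gamma R,\ \frac\epsilon\delta\right).$$

For small $\delta>0$, both points have norm at most $R$, and $(w^*)^{\mathrm T}x_0=(w^*)^{\mathrm T}x_1=\gamma$. Since $(w^c)^{\mathrm T}x_1=\gamma-\epsilon\in(-\gamma,0)$, MMC makes one request, and (2) holds.

As $\delta\to0$, $M$ stays fixed and $N\to\infty$. The coefficient of $N^2$ in (5) is negative, so its right side tends to $-\infty$. If $\epsilon>\gamma+R^2$, the same happens in (6). The stated ranges therefore exclude only values of $\epsilon$ for which these formulas are false in general or no request is possible.

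## 7 Conclusions

The convergence bound of Cai et al. is the number of advances of length $\gamma/N$ that fit across a ball of radius $M+\kappa N$. One expansion of a square shows that the model stays in this ball, and the theorem follows with its original constants for every starting model. The argument does not depend on which eligible point is chosen, so it applies to every sampling rule whose updates satisfy (1) and (2).

## References

1. Cai, W., Zhang, Y., Zhou, S., Wang, W., Ding, C., Gu, X.: Active learning for support vector machines with maximum model change. In: ECML PKDD 2014, Part I. LNCS, vol. 8724, pp. 211–226. Springer (2014)
2. Tong, S., Koller, D.: Support vector machine active learning with applications to text classification. Journal of Machine Learning Research 2, 45–66 (2001)
3. Block, H.D.: The perceptron: a model for brain functioning. I. Reviews of Modern Physics 34, 123–135 (1962)
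4. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. of the Symposium on the Mathematical Theory of Automata, vol. 12, pp. 615–622 (1962)
5. Mohri, M., Rostamizadeh, A.: Perceptron mistake bounds. arXiv:1305.0208 (2013)
6. Hardt, M., Recht, B.: Patterns, predictions, and actions: a story about machine learning. arXiv:2102.05242 (2021)
7. Ridgway, W.C.: An adaptive logic system with generalizing properties. PhD thesis, Stanford University (1962)
8. Block, H.D., Levin, S.A.: On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. of the American Mathematical Society 26, 229–235 (1970)
9. Duda, R.O., Hart, P.E., Stork, D.G.: Pattern classification, 2nd edn. Wiley (2001)
10. Bauschke, H.H., Tung, T.T.: Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265 (2026)
11. Agmon, S.: The relaxation method for linear inequalities. Canadian Journal of Mathematics 6, 382–392 (1954)
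12. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canadian Journal of Mathematics 6, 393–404 (1954)
13. Orabona, F.: Online learning: a modern introduction using convex optimization. arXiv:1912.13213
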